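# Random reshuffling attains the exact minimax risk of least squares regression under fourth moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mean iterate of mini-batch gradient descent with random reshuffling as a statistical estimator. The data satisfy one fourth-moment condition, with a noise level $\sigma^2$ and a kurtosis parameter $K$, which allows dependent coordinates, heteroscedastic noise and misspecification. For many mini-batches and suitable step sizes, we show that the generalization error is given by a linear matrix equation, with error bounds free of the ambient dimension.

We use this to determine the minimax risk over the whole class. For signals in an ellipsoid, it is the solution of $\mathcal R=\mathsf P((\sigma^2+K\mathcal R)/n)$, where $\mathsf P$ is Pinsker's risk function. This holds up to factors $1+o(1)$ in the risk and the sample size, provided that the effective dimension diverges, Pinsker's regularity condition holds, and the ratio of signal energy to risk is polynomially bounded. The mean iterate attains this value with a preconditioner built from the covariance. For isotropic random signals and moderate condition numbers, weight decay alone attains the corresponding optimum. Full-batch gradient descent, even optimally tuned given the features, can be worse by an arbitrarily large factor.

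## 1 Introduction

Stochastic gradient methods are usually run with random reshuffling, so that each epoch visits every mini-batch once. For least squares, Lok, Sonthalia and Rebrova [LSR24] showed that this choice changes the estimator that is learned. The iterate averaged over the orderings is driven by a non-commutative polynomial in the mini-batch covariances, and its limit can differ from the least squares solution. They expressed its generalization error in terms of this polynomial. They also computed the limiting spectrum numerically for two Gaussian batches when the dimension $p$ is proportional to the sample size $n$.

This leaves open whether the new estimator is a good one. We show that, in a minimax sense, it is the best possible, including the constant.

The reason is that no sample occurs twice in any term of a one-epoch expansion. The risk of the mean iterate therefore depends on the data distribution only through moments of order at most four. We prove that averaging over the orderings makes this dependence explicit. The resulting worst-case risk equals the Bayes risk of a Gaussian problem with $n/K$ samples, which no estimator can improve.

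**Contributions.**

- **Generalization error from fourth moments.** Under explicit conditions on the step size, the number of batches and the effective dimension, the risk of the mean iterate is determined by a linear equation (Theorem 3.1). We assume neither independent coordinates nor concentration of quadratic forms.
- **The exact minimax risk.** We prove matching upper and lower bounds for Gaussian random signals and for regular ellipsoids, as the effective dimension grows (Theorem 3.4). They cover underparameterized, overparameterized and noiseless problems. One consequence is that the minimax risk of misspecified regression with well-conditioned covariance is asymptotic to $\sigma^2p/(n-Kp)$ when $p\to\infty$ and $Kp/n$ stays bounded below one. The unmodified mean iterate of [LSR24] attains it (Corollary 3.5).
- **Separation from full-batch methods.** On the same class, every spectral estimator can lose an arbitrarily large factor (Proposition 3.6). This includes ridge regression and early-stopped gradient descent.

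These results concern the mean iterate, which we compute exactly (Remark 3.3). A single run can be unstable at some of the step sizes that we allow. We have not optimized the sample size at which the bounds take effect.

### 1.1 Related works

**Sampling without replacement.** Most analyses of reshuffling bound the optimization error on a fixed dataset [GOP21, Liu26]. The mean iterate is studied for small steps in [SDBD21] and exactly in [LSR24]. Free probability is applied to shuffling on isotropic Gaussian data in [DABR26].

**Linear models.** Precise formulas for the risk of ridge regression are known for features with independent whitened coordinates or strong concentration [DW18, HMRT22, CM24]. The corresponding Bayes formula appeared earlier as an approximation to Gaussian process learning curves [SH02]. Under fourth-moment conditions close to ours, one-pass stochastic gradient descent is analyzed in [BM13, JKK+18, ZWB+21]. Those bounds lose constant factors when the effective dimension is comparable to $n$.

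**Exact minimax risk.** Pinsker [Pin80] treated ellipsoids in Gaussian white noise, and we use his filter and prior. Dicker [Dic16] treated Gaussian designs with a spherical constraint in the proportional regime. For a given design law, Mourtada [Mou22] expressed the unconstrained, well-specified minimax risk as an expected inverse trace, and bounded the misspecified risk up to constants. Pathak, Wainwright and Xiao [PWX24] characterized the minimax risk for ellipsoids and general random designs up to constants. Least squares is known to be suboptimal when moment-equivalence constants grow with the dimension [VZ23]. Our result gives the sharp constant, explicitly, over a class of designs and noise laws specified by bounded fourth moments.

**U-statistics.** Products over distinct samples are a known way to estimate functions of a covariance matrix [RLTV08, KV18]. Chang and Kuchibhotla [CK26] use such corrections, with random permutations, for inference on regression coefficients under fourth moments when $p\log^2n=o(n)$. Our expansion is a Hoeffding decomposition [Hoe48]. The bound on its cross terms draws on graph-sum estimates [MS12] and on the principle that crossings are negligible for nearly free matrices [BBvH23].

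## 2 Model

Let $(x_i,y_i)$, $i\le n$, be i.i.d. copies of a square-integrable pair $(x,y)\in\mathbb R^p\times\mathbb R$ with $\Sigma=\mathbb E[xx^\top]\succ0$. Put $\beta_*=\Sigma^{-1}\mathbb E[xy]$ and $\eta=y-x^\top\beta_*$. We do not require $\mathbb E[\eta\mid x]=0$.

We use the whitened coordinates $z=\Sigma^{-1/2}x$ and $\theta=\Sigma^{1/2}\beta$. The generalization error of an estimator, averaged over the training data, is
$$R(\hat\theta)=\mathbb E\|\hat\theta-\theta_*\|^2=\mathbb E\|\hat\beta-\beta_*\|_\Sigma^2 .$$

**Assumption 2.1.** For given $\sigma\ge0$, $K\ge1$ and $L\ge0$, every $\theta\in\mathbb R^p$ and every $A\succeq0$ satisfy
$$\mathbb E\big[(y-z^\top\theta)^2\,z^\top Az\big]\le\big(\sigma^2+K\|\theta-\theta_*\|^2\big)\big(\operatorname{Tr}A+L\|A\|_F\big).\tag{2.1}$$

Thus the squared stochastic gradient, averaged over many directions, is at most about $\sigma^2$ plus $K$ times the excess risk. Sending $\theta$ to infinity along a direction $v$ gives
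$$\mathbb E\big[(z^\top v)^2z^\top Az\big]\le K\|v\|^2\big(\operatorname{Tr}A+L\|A\|_F\big).\tag{2.2}$$

**Example 2.2.** The first two claims below follow from Cauchy–Schwarz, and the third from the Gaussian fourth-moment formula.

1. Suppose that $\mathbb E(z^\top v)^4\le K_0\|v\|^4$ for all $v$ and $\mathbb E[\eta^2zz^\top]\preceq\sigma_0^2I$. Then (2.1) holds with $(\sigma^2,K,L)=(2\sigma_0^2,2K_0,0)$. The factors of two can be dropped if $\mathbb E[\eta\mid x]=0$.
2. Suppose that $\operatorname{Var}(z^\top Az)=O(\|A\|_F^2)$ and $\mathbb E\eta^4=O((\mathbb E\eta^2)^2)$. Then one can take $K=1$, $\sigma^2=\mathbb E\eta^2$ and $L=O(1)$, however $\eta$ depends on $x$.
3. Let $z=s\xi$, where $\xi$ is standard Gaussian and independent of $(s,\eta)$, $\mathbb Es^2=1$, and $\mathbb E[\eta\mid s]=0$. Then one can take $K=\mathbb Es^4$, $\sigma^2=\mathbb E[s^2\eta^2]$ and $L=2$.

Fix a partition of the samples into $B$ batches of equal size. Starting from $\beta_0=0$, each epoch visits the batches in a fresh uniformly random order. With step size $\alpha$ and weight decay $\mu\ge0$, the update for batch $b$ is
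$$\beta\leftarrow\beta-\alpha\Big(\frac Bn\sum_{i\in b}x_i(x_i^\top\beta-y_i)+\mu\beta\Big).\tag{2.3}$$
The case $\mu=0$ is the algorithm of [LSR24]. We analyze the more general update
$$\theta\leftarrow\theta-G\,\frac Bn\sum_{i\in b}z_i(z_i^\top\theta-y_i)-H\theta,\tag{2.4}$$
where $G,H\succeq0$ are deterministic and diagonal in a common orthonormal basis, and $G+H\succ0$. We work in that basis. Update (2.3) is the case $G=\alpha\Sigma$, $H=\alpha\mu I$. Other choices are preconditioned versions and use knowledge of $\Sigma$.

The *mean iterate* $\bar\theta_k$ is the iterate after $k$ epochs, averaged over the orderings with the data held fixed.

**Outline.** Section 3.1 computes the risk of the mean iterate, Section 3.2 proves its optimality, and Section 3.3 compares it with full-batch methods. The proofs are in the appendices.

## 3 Statistical analysis of the mean iterate

Let $g_i$ be the eigenvalues of $G$, and let $\alpha_-$ and $\alpha_+$ be the extreme eigenvalues of $G+H$. Define
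$$\Psi=G(G+H)^{-1},\qquad d=\operatorname{Tr}\Psi^2,\qquad\theta_\circ=\Psi\theta_*,\qquad\Delta=\|\theta_\circ-\theta_*\|^2 .$$
The vector $\theta_\circ$ is the fixed point of the population version of (2.4), and $\Delta$ is its squared bias. For (2.3), $\Psi=\Sigma(\Sigma+\mu I)^{-1}$.

### 3.1 Generalization error

Write $r=y-z^\top\theta_\circ$ and $D=zz^\top-I$, and consider the linear equation
$$V=\frac1n\,\Psi\big(\operatorname{Cov}(zr)+\mathbb E[DVD]\big)\Psi .\tag{3.1}$$
Its first term is the classical sandwich covariance. The second accounts for the high-dimensional correction.

**Theorem 3.1.** Fix $\rho\in(0,1)$. There are $c,C>0$, depending only on $(\rho,K,L)$, with the following property. Suppose that Assumption 2.1 holds, $n\ge C$, and
$$Kd\le\rho n,\qquad\alpha_+\le c,\qquad\sum_i\min\{Bg_i,\;n^{-1/9}(Bg_i)^2\}\le cn.\tag{3.2}$$
Put $t_*=\min\{\alpha_-B,\,n^{1/9}\}$. Then (3.1) has a unique solution $V\succeq0$, and
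$$\big|R(\bar\theta_1)-\Delta-\operatorname{Tr}V\big|\le C\Big(\frac1B+\frac1{n^{1/8}}\Big)\frac{(\sigma^2+K\Delta)d}{n}+CB^2e^{-ct_*}\big(\sigma^2+\|\theta_*\|^2\big).\tag{3.3}$$
Moreover, with $d'=d+L\sqrt d$,
$$\Delta+\operatorname{Tr}V\le\frac{n\Delta+\sigma^2d'}{n-Kd'}.\tag{3.4}$$
These conclusions use only (2.2) and the case $\theta=\theta_\circ$ of (2.1).

The proof is in Appendix A. The variance of the $j$th Hoeffding component is a sum over $j!$ pairings, so Cauchy–Schwarz alone gives a factorially growing bound. The main step shows that the nonidentity pairings together are negligible.

For (2.3), the last condition in (3.2) holds if either $\alpha B\operatorname{Tr}\Sigma\le cn$ or $(\alpha B)^2\operatorname{Tr}\Sigma^2\le cn^{10/9}$. The first alternative is a usual stability condition. The second permits a constant step size and $B\asymp\log n$ when $p\asymp n$ and $\|\Sigma\|$ is bounded.

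When $K=1$ and $d$ is large, (3.4) has the form of the random matrix formula for ridge regression [HMRT22, CM24]. In that formula, the effective regularization solves a nonlinear equation. Here it is the weight decay $\mu$ itself.

**Corollary 3.2 (Later epochs and the limit).** In the setting of Theorem 3.1, let $q>0$ and suppose that $t_*\ge C_q\log(np)$, where $C_q$ depends on $(q,\rho,K,L)$. With probability at least $1-n^{-q}$, the sequence $\bar\theta_k$ converges and
$$\sup_{k\ge1}\|\bar\theta_k-\bar\theta_1\|\le n^{-q}\|\bar\theta_1\|.$$

For $\mu=0$, the step size-dependent limit found in [LSR24] therefore nearly coincides with the estimator analyzed here.

**Remark 3.3 (Computation).** For a set $S$ of batches, let $\theta_S$ be the result of visiting those batches once, averaged over their orderings. Each update is affine, so
$$\theta_S=\frac1{|S|}\sum_{b\in S}\operatorname{Update}_b(\theta_{S\setminus\{b\}}),\qquad\theta_\varnothing=0.$$
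This subset recursion, in the style of [HK62], computes $\bar\theta_1$ with at most $2^B$ passes over the data. Its cost is polynomial when $B=O(\log n)$.

### 3.2 The exact minimax risk

Fix $\Sigma$. Let $\mathcal P(\theta)$ be the set of distributions with this covariance and $\theta_*=\theta$ that satisfy Assumption 2.1. For prior variances $\gamma_i\ge0$ and an ellipsoid $\Theta=\{\theta:\sum_ia_i^2\theta_i^2\le1\}$ with $a_i>0$, define
$$\mathfrak M_\gamma(n)=\inf_{\hat\theta}\ \mathbb E_{\theta\sim N(0,\operatorname{diag}\gamma)}\sup_{\mathcal P(\theta)}R(\hat\theta),\qquad
\mathfrak M_\Theta(n)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \sup_{\mathcal P(\theta)}R(\hat\theta).$$
The infima are over all estimators, including those that know $\Sigma$. The coordinates may refer to any orthonormal basis of the whitened space.

For a real sample size $m>0$, let $\omega>0$ solve
$$\frac{\sigma^2}{\omega}+K\sum_i\psi_i=m,\qquad\psi_i=\frac{\gamma_i}{\gamma_i+\omega},\qquad\text{and set}\quad\mathcal R_\gamma(m)=\omega\sum_i\psi_i .\tag{3.5}$$
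For the ellipsoid, let $h>0$ solve
$$\sum_i\Big(K+\frac{\sigma^2a_i}{h}\Big)\psi_i=m,\qquad\psi_i=(1-ha_i)_+,\tag{3.6}$$
and set
$$\omega=\frac{h}{\sum_ia_i\psi_i},\qquad\mathcal R_\Theta(m)=\omega\sum_i\psi_i,\qquad\chi(m)=\frac{\max_ia_i\psi_i}{\sum_ia_i\psi_i}.$$
By monotonicity, each equation has at most one solution, and it has one whenever $\sigma>0$. If there is none, we set the corresponding $\mathcal R$ and $\chi$ to zero.

In both cases $\omega=(\sigma^2+K\mathcal R)/m$. Hence $\mathcal R_\Theta$ solves $\mathcal R=\mathsf P((\sigma^2+K\mathcal R)/m)$, where $\mathsf P(\omega)$ is the linear minimax risk over $\Theta$ in white noise of variance $\omega$ [Pin80]. We call $\sum_i\psi_i$ the effective dimension. The regularity condition $\chi\to0$ says that no single coordinate dominates the ellipsoid constraint under Pinsker's prior.

**Theorem 3.4.** Fix $K\ge1$ and $L\ge2$.

(i) For all $n$, $p$, $\Sigma$, $\sigma\ge0$, $\gamma$ and $\Theta$,
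$$\mathfrak M_\gamma(n)\ge\mathcal R_\gamma(n+3K),\qquad\mathfrak M_\Theta(n)\ge\big(1-6\chi(n+3K)^{1/4}\big)\,\mathcal R_\Theta(n+3K).$$

(ii) For $\delta\in(0,1)$ and $q>0$, there is $d_0=d_0(\delta,q,K,L)$ with the following property. If the relevant equation has a solution at $m=(1-\delta)n$ with $\sum_i\psi_i\ge d_0$, then, respectively,
$$\mathfrak M_\gamma(n)\le(1+\delta)\mathcal R_\gamma(m)+n^{-q}\sum_i\gamma_i,\qquad
\mathfrak M_\Theta(n)\le(1+\delta)\mathcal R_\Theta(m)+n^{-q}\sup_{\theta\in\Theta}\|\theta\|^2 .$$
These bounds are attained by $\bar\theta_1$ with $G=\alpha\operatorname{diag}(\psi)$, $H=\alpha I-G$, a constant $\alpha$, and $B=O(\log n)$.

(iii) In the setting of (ii), suppose that the prior is $\beta_*\sim N(0,\vartheta^2I)$, and put $\mu=\omega/\vartheta^2$. If $\Sigma+\mu I$ has condition number $\Lambda\le n^{1/20}$, the first bound in (ii) is attained by the ordinary update (2.3) with $B=O(\Lambda\log n)$.

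Here fewer than $B$ samples are discarded so that the batches have equal size. The proof is in Appendix B. The least favorable distribution is well specified: $z$ is a scaled Gaussian vector with probability $1/K$ and is zero otherwise.

**Corollary 3.5.** Fix $K\ge1$ and $L\ge2$.

(i) *Misspecified regression.* Fix $\rho<1$, $\Lambda\ge1$ and $\sigma>0$, and let $p\to\infty$ with $Kp\le\rho n$. Consider all distributions satisfying (2.2) and
$$\mathbb E[\eta^2zz^\top]\preceq\sigma^2I,\qquad\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I,\qquad\|\theta_*\|\le n\sigma .$$
The minimax risk over this class is
$$(1+o(1))\frac{\sigma^2p}{n-Kp}.$$
It is attained by the one-epoch mean iterate of (2.3) with $\mu=0$ and $B=O(\log n)$, without knowledge of $\Sigma$.

(ii) *Noiseless learning curves.* Let $\sigma=0$, $a_i=i^s$ for a fixed $s>0$, and $p/n\to\infty$. As $n\to\infty$,
$$\mathfrak M_\Theta(n)=(1+o(1))\,(2s+1)\Big(\frac{sK}{(s+1)n}\Big)^{2s}.$$

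### 3.3 Comparison with full-batch methods and sampling with replacement

Let $X$ be the feature matrix, $\mathbf y$ the response vector, and $W=X^\top X/n$. Call an estimator *spectral* if it equals $f(W)X^\top\mathbf y/n$, where the scalar function $f$ may depend on $X$ and on the model, but not on $\mathbf y$ or the realized signal.

This covers ridge regression and full-batch gradient descent from zero, with any step sizes, momentum, weight decay and stopping time chosen in this way. It also covers the mean iterate when batches are sampled with replacement.

**Proposition 3.6.** For every $M>0$, there is a sequence of well-specified problems with $p\asymp n$, $\Sigma=I$, $(\sigma,K,L)=(1,4,2)$ and an isotropic Gaussian prior with the following property. For all large $n$, the prior-averaged risk of every spectral estimator is at least $M$ times that of the mean iterate in Corollary 3.5(i).

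The proof, in Appendix C, places the noise on samples of small norm. Heteroscedasticity is needed for such an example, since ridge regression is the Bayes estimator under homoscedastic Gaussian noise and this prior.

## 4 Conclusion

Averaging over the orderings of one epoch gives an estimator whose risk is governed by fourth moments. With suitable regularization and growing effective dimension, this risk is minimax over the class defined by those moments. Two questions remain: whether a single stable run can attain the same constant when the effective dimension is comparable to $n$, and what an unknown covariance costs for general ellipsoids.

## References

- [BBvH23] A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.
- [BM13] F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS, 2013.
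- [BS10] Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.
- [CK26] W. Chang, A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
- [CM24] C. Cheng, A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.
- [DABR26] C. De Sa, T. D. Ahle, Y. Bulatov, C. Ré. Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271.
- [Dic16] L. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, 2016.
- [DW18] E. Dobriban, S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.*, 2018.
- [GOP21] M. Gürbüzbalaban, A. Ozdaglar, P. Parrilo. Why random reshuffling beats stochastic gradient descent. *Math. Program.*, 2021.
- [HK62] M. Held, R. Karp. A dynamic programming approach to sequencing problems. *J. SIAM*, 1962.
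- [HMRT22] T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.
- [Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- [JKK+18] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Parallelizing stochastic gradient descent for least squares regression. *JMLR*, 2018.
- [KV18] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
- [Liu26] Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005.
- [LSR24] J. Lok, R. Sonthalia, E. Rebrova. Error dynamics of mini-batch gradient descent with random reshuffling for least squares regression. arXiv:2406.03696.
- [Mou22] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 2022.
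- [MS12] J. Mingo, R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 2012.
- [Pin80] M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.
- [PWX24] R. Pathak, M. Wainwright, L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*, 2024.
- [RLTV08] J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
- [SDBD21] S. Smith, B. Dherin, D. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. ICLR, 2021.
- [SH02] P. Sollich, A. Halees. Learning curves for Gaussian process regression: approximations and bounds. *Neural Comput.*, 2002.
- [VZ23] T. Vaškevičius, N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli*, 2023.
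- [ZWB+21] D. Zou, J. Wu, V. Braverman, Q. Gu, S. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. COLT, 2021.

## Appendix A. Proofs for the generalization error

Constants in this appendix depend only on $(\rho,K,L)$, and $n$ is sufficiently large. Put
$$\epsilon=\frac{1-\rho}4,\qquad\kappa=(1-2\epsilon)n,\qquad\ell=K(1+L),\qquad\nu^2=\sigma^2+K\Delta .$$
For a complex scalar function $f$ of one sample, define the seminorm $\|f\|_*^2=\|\mathbb E[|f|^2zz^\top]\|$. Since $\|\Psi^2\|_F\le\sqrt d$, the hypotheses give
$$\|r\|_*^2\le(1+L)\nu^2,\qquad\|z^\top v\|_*^2\le\ell\|v\|^2\quad(v\in\mathbb C^p),\qquad\mathbb E[\|\Psi z\|^2zz^\top]\preceq Kd'I\preceq\kappa I.\tag{A.1}$$

### A.1 Different orderings are nearly orthogonal

For a complex diagonal matrix $P$ and distinct sample indices, define the chain
$$F(i_1,\dots,i_j)=PD_{i_1}\cdots PD_{i_{j-1}}P\big(z_{i_j}f_{i_j}-\mathbb E[zf]\big).$$
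Write $F=F(1,\dots,j)$ and $F^\pi=F(\pi(1),\dots,\pi(j))$. Centering decreases second moments, so integrating one sample at a time gives
$$\mathbb E\|F\|^2\le(\ell\operatorname{Tr}|P|^2)^j\|f\|_*^2,\qquad\text{and}\qquad\mathbb E\|F\|^2\le d\kappa^{j-1}\|f\|_*^2\ \text{ if }|P|\preceq\Psi.\tag{A.2}$$

**Lemma A.1.** If $|P|\preceq\Psi$, $\|f\|_*\le1$ and $j\le n^{1/9}$, then
$$\sum_{\pi\ne\mathrm{id}}|\mathbb E\langle F,F^\pi\rangle|\le Cjn^{-1/8}\,d\kappa^{j-1}.$$

*Proof.* Assume $j\ge2$. Set $w=\Psi^{1/2}z$ and write $P=\Psi^{1/2}O\Psi^{1/2}$, with $O$ diagonal and $\|O\|\le1$. The $l$th coordinate of $F$ is
$$P_{ll}\,\Xi_1O\,\Xi_2\,O\cdots O\,\Xi_j .$$
Here $\Xi_1$, the interior factors, and $\Xi_j$ are the centered versions of $z^{(l)}w^\top$, $ww^\top$ and $wf$, evaluated at their respective samples.

Thus the $l$th summand of $\mathbb E\langle F,F^\pi\rangle$ is $|P_{ll}|^2$ times a tensor contraction on the vertices $1,\dots,j$. Its graph is the union of the paths $1,\dots,j$ and $\pi(1),\dots,\pi(j)$. Every edge carries a matrix of norm at most one. Every vertex carries a tensor $\mathbb E[\Xi\otimes\overline{\Xi'}]$, with one factor from each chain. We call the indices of a tensor its legs. There are $4(j-1)$ legs in total.

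*Step 1: Frobenius bounds.* We claim that a vertex tensor with $k$ legs has Frobenius norm at most $\ell d^{k/4}$. We also claim that contracting one leg with a unit vector leaves Frobenius norm at most $\ell d^{(k-1)/4}$.

Before or after such a contraction, each factor is the centered version of
$$ww^\top,\qquad\phi w,\qquad\text{or}\qquad\phi\,z^\top u,$$
where $\|\phi\|_*^2\le\ell$ and $\|u\|\le1$. We view these as vectors and bound the Frobenius norms of their second-moment matrices. For the first, with $\tilde w$ an independent copy, the squared norm is
$$\mathbb E\langle w,\tilde w\rangle^4\le\ell\,\mathbb E\|\Psi z\|^4\le\ell^2d^2 .$$
For the second, $\mathbb E[|\phi|^2ww^\top]\preceq\ell\Psi$, so the norm is at most $\ell\sqrt d$. For the third, it is at most $\ell$.

Centering decreases these matrices in the positive semidefinite order. Hence a factor with $k_0$ legs satisfies $\|\operatorname{Cov}\Xi\|_F\le\ell d^{k_0/2}$. Introducing an independent copy and applying Cauchy–Schwarz gives
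$$\|\mathbb E[\Xi\otimes\overline{\Xi'}]\|_F^2\le\|\operatorname{Cov}\Xi\|_F\,\|\operatorname{Cov}\Xi'\|_F,$$
which proves both claims.

*Step 2: operator bounds.* A vertex interior to both paths carries $\mathbb E[w^{\otimes4}]-\Psi\otimes\Psi$. We claim that, as a map from any nonempty proper subset of its legs to the remaining legs, it has norm at most $\kappa$.

For a split into one and three legs, Step 1 gives $\ell d^{3/4}\le\kappa$.

For a split into two and two, $\mathbb E[w^{\otimes4}]$ acts on matrices by $\Phi(A)=\mathbb E[(w^\top Aw)ww^\top]$. This operator is positive semidefinite and preserves the positive semidefinite order. By (A.1), $\Phi(\Psi)\preceq\kappa\Psi$. An eigenvector $A$ with eigenvalue $\lambda>0$ is symmetric and supported on the range of $\Psi$. Choose the least $t$ such that $-t\Psi\preceq A\preceq t\Psi$. Applying $\Phi$ shows that $\lambda\le\kappa$.

In two of the three splits, $\Psi\otimes\Psi$ acts by $A\mapsto\langle\Psi,A\rangle\Psi$ or $A\mapsto\Psi A\Psi$. These operators are positive semidefinite, with norms at most $d$ and $1$. A difference of positive semidefinite operators of norm at most $\kappa$ has norm at most $\kappa$. The third split differs from the second by a transposition of the input. This proves the claim.

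*Step 3: missing edges.* Order the vertices of a loopless tensor contraction and contract them one at a time. Each step applies a tensor, viewed as a map from its legs towards earlier vertices to its legs towards later ones, together with identities and edge matrices. The modulus of the full contraction is therefore at most the product of these operator norms. Each of them is at most the corresponding Frobenius norm.

Suppose that the second path omits exactly $m\ge1$ of the edges $\{t,t+1\}$. By taking a parity class of $t$, choose at least $m/2$ disjoint omitted edges. The endpoints of each are joined by exactly one edge, and we merge them by contracting it. If they have $k$ and $k'$ legs, Step 1 bounds the Frobenius norm of the merged tensor by $\ell^2\kappa^{(k+k'-1)/4}$.

Now use the order $1,\dots,j$. Apply Frobenius bounds to the merged tensors and to the unmerged path endpoints, of which there are at most four. Every other vertex has an earlier and a later neighbor, so Step 2 applies to it. Summing over $l$ gives
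$$|\mathbb E\langle F,F^\pi\rangle|\le d\,\ell^4\kappa^{j-1}(\ell^2\kappa^{-1/4})^{m/2}.$$

The second path consists of $m+1$ intervals, each traversed in one of two directions. The number of such $\pi$ is therefore at most
$$\binom{j-1}{m}(m+1)!\,2^{m+1}\le2(4j)^m .$$
Since $4j\ell\kappa^{-1/8}\le1/2$, the sum over $m\ge1$ is at most $Cjn^{-1/8}d\kappa^{j-1}$.

*Step 4: reversal.* The only nonidentity permutation with $m=0$ reverses the path. In this case, sum over $l$ first. This adds an edge between vertices $1$ and $j$ carrying $|O|^2\Psi$, which has norm at most one. These two vertices now have three legs each. Steps 1 and 2 give the bound
$$\ell^2d^{3/2}\kappa^{j-2}\le Cn^{-1/2}d\kappa^{j-1}.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.1

*The linear equation.* Let $F_j$ be the chain of length $j$ with $P=\Psi$ and $f=r$. By (A.1), the positive map $V\mapsto n^{-1}\Psi\,\mathbb E[DVD]\Psi$ multiplies the trace of a positive semidefinite matrix by at most $Kd'/n<1$. Hence (3.1) has the unique positive semidefinite solution
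$$V=\sum_{j\ge1}n^{-j}\,\mathbb E[F_jF_j^\top].$$
By (2.1), $\mathbb E\|F_1\|^2\le\nu^2d'$. Thus $\operatorname{Tr}V\le\nu^2d'/(n-Kd')$, which is (3.4).

*Orthogonal expansion.* Let $U_j(P,f)$ be the average of $F(i_1,\dots,i_j)$ over tuples whose indices lie in distinct batches. The number of these tuples is $N_j=n^j\prod_{t=0}^{j-1}(1-t/B)$. For $j\le B$,
$$\frac{N_j}{n^j}\ge\frac{j!}{j^j}\ge e^{-j},\qquad\frac{N_j}{n^j}\ge1-\frac{j^2}B,\qquad\frac{N_j}{n^j}\ge(1-\epsilon)^j\ \text{ if }j\le\epsilon B.\tag{A.3}$$
Each chain is centered in each sample, so chains on different index sets are orthogonal. Consequently,
$$\mathbb E\|U_j(P,f)\|^2=N_j^{-1}\sum_\pi\mathbb E\langle F,F^\pi\rangle .\tag{A.4}$$
If $|P|\preceq u\Psi$ and $j\le n^{1/9}$, then (A.2) and Lemma A.1 give
$$\mathbb E\|U_j(P,f)\|^2\le Cu^{2j}\|f\|_*^2\,\frac dn\,(1-2\epsilon)^j\,\frac{n^j}{N_j}.\tag{A.5}$$

Put $S=I-G-H$. Let $D_b$ and $h_b$ be the averages of $D$ and $zr-\mathbb E[zr]$ over batch $b$. Since $G\,\mathbb E[zr]=H\theta_\circ$, the error $e=\theta-\theta_\circ$ starts at $-\theta_\circ$ and evolves by
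$$e\leftarrow(S-GD_b)e+Gh_b .$$
Expand one epoch and group the terms by their number $j$ of centered factors. Averaging over orderings makes the batches in these factors uniform and distinct. We sum the intervening powers of $S$ using
$$Q(\zeta)=(I-\zeta S)^{-1},\qquad P(\zeta)=\zeta GQ(\zeta),\qquad f_\zeta=\frac r{1-\zeta}+z^\top Q(\zeta)\theta_\circ .$$
Here $\zeta$ counts updates, and $1/(1-\zeta)$ accounts for those preceding a term $Gh_b$. Writing $[\zeta^B]$ for the Taylor coefficient, we obtain
$$\bar\theta_1=\theta_\circ-S^B\theta_\circ+\sum_{j=1}^B(-1)^{j-1}E_j,\qquad E_j=[\zeta^B]\,U_j(P(\zeta),f_\zeta).$$
By orthogonality,
$$R(\bar\theta_1)=\|\theta_\circ-\theta_*-S^B\theta_\circ\|^2+\sum_{j=1}^B\mathbb E\|E_j\|^2 .\tag{A.6}$$

*Coefficient estimates.* Put $Y^2=\sigma^2+\|\theta_*\|^2$, $J=\lfloor t_*/4\rfloor$ and $T_j=U_j(\Psi,r)$. Taking $c$ small ensures $J\le\epsilon B$. On the circle $|\zeta|^{-1}=1+s$, where $s>-\alpha_-$ and $s\ne0$,
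$$|P(\zeta)|\preceq G(G+H+sI)^{-1},\quad\|Q(\zeta)\|\le\frac{1+s}{\alpha_-+s},\quad\frac1{|1-\zeta|}\le\frac{1+s}{|s|},\quad|\zeta|^{-B}\le e^{sB}.$$
Each circle used below therefore has $\|f_\zeta\|_*\le CBY$. We apply Cauchy's formula in $L^2$ in four ranges.

1. Let $1\le j\le J$, so that $\alpha_-B\ge4$. Take $s=-\alpha_-/2$, for which $|P|\preceq2\Psi$. Moving the contour to this circle crosses only the pole at $\zeta=1$, which contributes $T_j$ because $P(1)=\Psi$. By (A.3) and (A.5),
$$\|E_j-T_j\|_{L^2}\le CBY2^je^{-t_*/2}(1-\epsilon)^{j/2}\le CBYe^{-t_*/4}(1-\epsilon)^{j/2}.$$

2. Let $J<j\le\min\{\epsilon B,n^{1/9}\}$. Take $s=1/B$, for which $|P|\preceq\Psi$. Then $\mathbb E\|E_j\|^2\le CB^2Y^2(1-\epsilon)^j$.

3. Let $\epsilon B<j\le n^{1/9}$. Take $s=j/B$, for which $|P|\preceq(\alpha_+/\epsilon)\Psi$. For $c$ small,
$$\mathbb E\|E_j\|^2\le CB^2Y^2(e^3\alpha_+^2/\epsilon^2)^j\le CB^2Y^22^{-j}.$$

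4. Let $j>n^{1/9}$, and again take $s=j/B$. By (3.2),
$$\operatorname{Tr}|P|^2\le\sum_i\frac{(Bg_i)^2}{(Bg_i+j)^2}\le\frac1j\sum_i\min\Big\{Bg_i,\frac{(Bg_i)^2}j\Big\}\le\frac{cn}j .$$
Bound each of the $j!\le j^j$ terms in (A.4) by Cauchy–Schwarz and (A.2). For $c$ small, this gives $\mathbb E\|E_j\|^2\le CB^2Y^2(e^3\ell c)^j\le CB^2Y^22^{-j}$.

Also $\|S^B\theta_\circ\|\le e^{-t_*}Y$, and $\|T_j\|_{L^2}\le CY(1-\epsilon)^{j/2}$ for $j\le J$. Substitution into (A.6) yields
$$\Big|R(\bar\theta_1)-\Delta-\sum_{j\le J}\mathbb E\|T_j\|^2\Big|\le CB^2Y^2e^{-ct_*}.$$

For $j\le J$, Lemma A.1, (A.3) and (A.4) give
$$\big|\mathbb E\|T_j\|^2-n^{-j}\mathbb E\|F_j\|^2\big|\le C\frac{\nu^2d}n(1-\epsilon)^j\Big(\frac{j^2}B+\frac j{n^{1/8}}\Big).$$
Finally, $\sum_{j>J}n^{-j}\mathbb E\|F_j\|^2\le CY^2e^{-ct_*}$ by (A.2). Summing proves (3.3). $\blacksquare$

### A.3 Proof of Corollary 3.2

Let $M$ be the linear part of the epoch map, averaged over orderings. Since the orderings are independent, $\bar\theta_k=\sum_{i=0}^{k-1}M^i\bar\theta_1$.

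Repeat the coefficient estimates with $r$ replaced by zero and an arbitrary deterministic initial error $v$. All the $T_j$ vanish, so $\mathbb E\|Mv\|^2\le CB^2e^{-ct_*}\|v\|^2$. Hence $\mathbb E\|M\|_F^2\le Cpn^2e^{-ct_*}$. For $C_q$ large, Markov's inequality gives $\|M\|\le n^{-q}/2$ with probability at least $1-n^{-q}$. Summing the geometric series completes the proof. $\blacksquare$

## Appendix B. Proofs for the minimax risk

### B.1 A finite-sample Bayes bound

**Lemma B.1.** Let $\xi_1,\dots,\xi_p$ be independent standard Gaussian vectors in $\mathbb R^N$, and let $s>0$. Define
$$Q=\Big(s^2I+\sum_i\gamma_i\xi_i\xi_i^\top\Big)^{-1},\qquad T=\operatorname{Tr}Q,\qquad\phi(t)=s^2t+\sum_i\frac{\gamma_it}{1+\gamma_it}.$$
Then $\phi(\mathbb ET)\le N+3/2$.

*Proof.* The case $N=0$ is trivial. Otherwise, put $b_i=\gamma_i\xi_i^\top Q\xi_i$ and $u(t)=t/(1+\gamma_it)$. Differentiation with respect to $\xi_i$ gives
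$$\operatorname{div}(Q\xi_i)=T(1-b_i)-\gamma_i\xi_i^\top Q^2\xi_i,\qquad\nabla T=-2\gamma_iQ^2\xi_i .$$
Gaussian integration by parts for the vector field $\gamma_iu(T)Q\xi_i$ therefore yields
$$\mathbb E\Big[T\Big(\frac{\gamma_iT}{1+\gamma_iT}-b_i\Big)\Big]=\gamma_i^2\,\mathbb E\big[u(T)\,\xi_i^\top Q^2\xi_i+2u'(T)\,\xi_i^\top Q^3\xi_i\big].$$
We have $\gamma_iu(T)\le1$, $\gamma_iu'(T)\le1/(4T)$ and $Q\preceq TI$. The right side is thus at most $\frac32\mathbb E[\gamma_i\xi_i^\top Q^2\xi_i]$.

Sum over $i$, using $\sum_ib_i=N-s^2T$ and $\sum_i\gamma_i\xi_i^\top Q^2\xi_i\le T$. This gives $\mathbb E[T\phi(T)]\le(N+\frac32)\mathbb ET$. Since $t\phi(t)$ is convex, Jensen's inequality finishes the proof. $\blacksquare$

Consider the following experiment. Draw $\theta\sim N(0,\operatorname{diag}\gamma)$. Independently for each sample, let $z\sim N(0,KI)$ with probability $1/K$, and let $z=0$ otherwise. Let $y=z^\top\theta+\eta$, with independent $\eta\sim N(0,\sigma^2)$. By Example 2.2(3), this distribution belongs to $\mathcal P(\theta)$.

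**Lemma B.2.** If a measurable set $\Theta$ has prior probability $1-\pi$, every estimator in this experiment satisfies
$$\mathbb E\big[\|\hat\theta-\theta\|^2\mathbf 1_{\theta\in\Theta}\big]\ge(1-\sqrt{3\pi})_+^2\,\mathcal R_\gamma(n+3K).$$

*Proof.* Omit the coordinates with $\gamma_i=0$. Condition on the number $N$ of nonzero samples, which is independent of $\theta$. After rescaling, the design has standard Gaussian columns $\xi_i\in\mathbb R^N$ and the noise variance is $s^2=\sigma^2/K$.

First let $\sigma>0$. The posterior variance $v_i$ of $\theta_i$ satisfies
$$v_i^{-1}=\gamma_i^{-1}+\xi_i^\top Q_{-i}\xi_i,$$
where $Q_{-i}$ omits column $i$. Omitting one summand changes $\phi$ by at most one, so Lemma B.1 gives $\phi(\mathbb E\operatorname{Tr}Q_{-i})\le N+3$. Equation (3.5) reads $K\phi(1/\omega)=m$. If $\omega$ is its solution at $m=KN+3K$, it follows that
$$\mathbb E[v_i^{-1}\mid N]\le\gamma_i^{-1}+\omega^{-1}=(\omega\psi_i)^{-1}.\tag{B.1}$$
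For $\sigma=0$, monotone convergence as $\sigma\downarrow0$ gives (B.1) whenever (3.5) has a solution. If it has none, the conditional lower bound below is zero and needs no proof.

Let $\pi'$ be the posterior probability of $\Theta^c$, and put $u=(1-\sqrt{3\pi'})_+$. Given the data, $|\hat\theta_i-\theta_i|/\sqrt{v_i}$ is the modulus of a shifted standard normal variable. By a quantile coupling, it dominates a variable with the law of $|N(0,1)|$. That variable has second moment one and fourth moment three, so Cauchy–Schwarz gives
$$\mathbb E\big[(\hat\theta_i-\theta_i)^2\mathbf 1_{\theta\in\Theta}\mid\text{data}\big]\ge v_iu .$$
Also $\mathbb E[\sqrt u\mid N]\ge\mathbb E[u\mid N]\ge(1-\sqrt{3\pi})_+$. Another application of Cauchy–Schwarz, with (B.1), gives
$$\sum_i\mathbb E[v_iu\mid N]\ge\sum_i\frac{\mathbb E[\sqrt u\mid N]^2}{\mathbb E[v_i^{-1}\mid N]}\ge(1-\sqrt{3\pi})_+^2\,\mathcal R_\gamma(KN+3K).$$

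Since $\mathbb EN=n/K$, it remains to show that $\mathcal R_\gamma$ is convex. With $t=1/\omega$, which increases with $m$,
$$-K\frac{d\mathcal R_\gamma}{dm}=\frac{\sum_i\gamma_i^2(1+\gamma_it)^{-2}}{s^2+\sum_i\gamma_i(1+\gamma_it)^{-2}}.$$
This is the mean of a variable $\Gamma$ that takes the value zero with weight $s^2$ and the value $\gamma_i$ with weight $\gamma_i(1+\gamma_it)^{-2}$. Its derivative in $t$ is $\operatorname{Cov}(\Gamma,-2\Gamma/(1+\Gamma t))\le0$, which proves convexity. When $\sigma=0$, the function decreases continuously to zero, so its extension by zero is also convex. $\blacksquare$

### B.2 Proof of Theorem 3.4

Given a solution of (3.6), define $\gamma_i=\omega\psi_i/(ha_i)$. Direct substitution shows that $(\omega,\psi)$ also solves (3.5) for this prior, and that
$$\mathcal R_\gamma(m)=\mathcal R_\Theta(m),\qquad\sum_ia_i^2\gamma_i=1,\qquad\max_ia_i^2\gamma_i=\chi(m).\tag{B.2}$$

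*Lower bounds.* The bound for $\mathfrak M_\gamma$ is Lemma B.2 with $\pi=0$.

For the ellipsoid, take $m=n+3K$. We may assume that (3.6) has a solution and that $u=\chi(m)^{1/4}<1/6$. Multiply both the prior variances in (B.2) and the noise variance by $1-u$. The resulting distributions remain in the class, and the value in (3.5) is multiplied by $1-u$.

Under this prior, $\sum_ia_i^2\theta_i^2$ has mean $1-u$ and variance at most $2u^4$. Chebyshev's inequality gives $\pi\le2u^2$. By Lemma B.2,
$$\mathfrak M_\Theta(n)\ge(1-\sqrt6u)^2(1-u)\,\mathcal R_\Theta(m)\ge(1-6u)\,\mathcal R_\Theta(m).$$

*Upper bounds.* Take $m=(1-\delta)n$ and $\Psi=\operatorname{diag}(\psi)$, and write $\mathcal R=\omega\operatorname{Tr}\Psi$. Then
$$Kd\le K\operatorname{Tr}\Psi\le m,\qquad m\omega=\sigma^2+K\mathcal R,\qquad\omega\le\mathcal R/d_0 .$$
In particular, $n\ge d_0$.

For the random signal, the prior mean of $\Delta$ is $\sum_i(1-\psi_i)^2\gamma_i=\mathcal R-\omega d$. For the ellipsoid, $1-\psi_i\le ha_i$, so
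$$\Delta\le h^2=\omega\sum_i\psi_i(1-\psi_i)=\mathcal R-\omega d .$$
The upper bound given by (3.3) and (3.4) is affine and increasing in $\Delta$ and $\|\theta_*\|^2$. In both cases we may therefore replace $\Delta$ by $\mathcal R-\omega d$.

Apply Theorem 3.1 with $\rho=1-\delta/2$. In (ii), take $\alpha=c$ and set $\Lambda=1$. In (iii), take $\alpha=c/\|\Sigma+\mu I\|$. There $\gamma_i=\vartheta^2\lambda_i(\Sigma)$, so (2.3) has exactly the required filter $\Psi$.

Take $B=\lceil C_1\Lambda\log n\rceil$, with $C_1$ large in terms of $(\delta,q,K,L)$, and use $n'=B\lfloor n/B\rfloor$ samples. For $d_0$ large, $m\le(1-\delta/2)n'$. Since $g_i\le\psi_i$,
$$n^{-1/9}\sum_i(Bg_i)^2\le B^2n^{8/9}=O(n^{1/10+8/9}\log^2n)=o(n).$$
Thus (3.2) holds. The main term satisfies
$$\frac{n'(\mathcal R-\omega d)+\sigma^2d'}{n'-Kd'}-\mathcal R=\omega\,\frac{md'-n'd}{n'-Kd'}\le\omega\,\frac{n'(L\sqrt d-\delta d/2)}{n'-Kd'}\le C\omega\le\frac{C\mathcal R}{d_0}.$$

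The first error in (3.3) is at most $C(B^{-1}+n^{-1/8})\mathcal R$, because $(\sigma^2+K\mathcal R)d/n'\le\omega d\le\mathcal R$. By the choice of $C_1$, the second is at most $n^{-q-2}(\sigma^2+\|\theta_*\|^2)$, and $\sigma^2\le n\mathcal R$. Taking $d_0$ large proves (ii) and (iii). $\blacksquare$

### B.3 Proof of Corollary 3.5

(i) Take $\alpha=c/\Lambda$ and $B=\lceil C_1\Lambda^2\log n\rceil$, discarding fewer than $B$ samples. Since $\mu=0$, we have $\Psi=I$, $\theta_\circ=\theta_*$, $\Delta=0$ and $d=p$. The assumptions supply both hypotheses in the last sentence of Theorem 3.1. Applying it with a slightly larger $\rho$ gives the upper bound.

For the lower bound, take $\Sigma=I$ and $a_i=1/(n\sigma)$. The distributions used to prove Theorem 3.4(i) belong to the present class. Here $\chi=1/p$, and (3.6) becomes
$$p\Big(K+\frac{\sigma^2}{\mathcal R}\Big)\Big(1-\frac{\mathcal R}{n^2\sigma^2}\Big)=n+3K .$$
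This implies $\mathcal R\le\sigma^2p/(n-Kp)=O(\sigma^2)$. Substituting back gives $\mathcal R\sim\sigma^2p/(n-Kp)$.

(ii) Write $h=k^{-s}$. Riemann sums give
$$\sum_i\psi_i\sim\frac{sk}{s+1},\qquad\sum_ia_i\psi_i\sim\frac{sk^{s+1}}{(s+1)(2s+1)}.$$
For $m\asymp n$, equation (3.6) therefore gives $k\sim(s+1)m/(sK)$, $\mathcal R_\Theta(m)\sim(2s+1)k^{-2s}$ and $\chi(m)=O(1/k)$. Apply Theorem 3.4 with $q>2s$, and let $\delta\downarrow0$ after $n\to\infty$. $\blacksquare$

## Appendix C. Proof of Proposition 3.6

We use the following facts [BS10]. A standard Gaussian sample covariance matrix with aspect ratio tending to $t\in(0,1)$ has extreme eigenvalues converging almost surely to $(1\pm\sqrt t)^2$. Its empirical spectral distribution converges to the Marchenko–Pastur law $\mathrm{MP}_t$, and $\int\lambda^{-2}\,d\mathrm{MP}_t=(1-t)^{-3}$.

Fix $\rho,\delta\in(0,1)$ and $u>0$. Let $p/n\to\rho/4$ and $\beta_*\sim N(0,u^2I/p)$. With $\xi$ standard Gaussian, draw each sample from one of two groups:

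- with probability $1/4$, $x=\sqrt{4-3\delta}\,\xi$ and $\eta=0$;
- with probability $3/4$, $x=\sqrt\delta\,\xi$ and $\eta\sim N(0,4/(3\delta))$, independently of $\xi$.

Then $\Sigma=I$, and Example 2.2(3) gives Assumption 2.1 with $(\sigma,K,L)=(1,4,2)$. By Theorem 3.1, the prior-averaged risk of the mean iterate is at most $\rho/(4(1-\rho))+o(1)$.

Let
$$W_1=\frac4n\sum_{\text{group 1}}\xi_i\xi_i^\top,\qquad W_2=\frac4{3n}\sum_{\text{group 2}}\xi_i\xi_i^\top .$$
Their aspect ratios tend to $\rho$ and $\rho/3$. With probability tending to one, $\frac16I\preceq W_2\preceq\frac52I$, and hence $W\preceq W_1+2\delta I$.

Given $X$ and the group labels, the vector $n^{-1}\sum_ix_i\eta_i$ is centered with covariance $W_2/n$. Let $\lambda_i$ be the eigenvalues of $W$. On the event above, the conditional prior-averaged risk of a spectral estimator is at least
$$\frac1p\sum_i\Big[u^2(1-\lambda_if(\lambda_i))^2+\frac p{6n}f(\lambda_i)^2\Big]\ge\frac1p\sum_i\Big(u^{-2}+\frac{6n}p\lambda_i^2\Big)^{-1},$$
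by minimizing each summand over $f(\lambda_i)$. Thus, uniformly over spectral estimators, the limit inferior of the risk is at least
$$\int\Big(u^{-2}+\frac{24}\rho(\lambda+2\delta)^2\Big)^{-1}d\mathrm{MP}_\rho(\lambda).$$
As $u\to\infty$ and $\delta\to0$, this tends to $\rho/(24(1-\rho)^3)$, which is $1/(6(1-\rho)^2)$ times the bound for the mean iterate. Choose $\rho$ so that this ratio exceeds $M$, and then choose $u$ large and $\delta$ small. $\blacksquare$
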